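# Improved Tradeoffs for Learning-Augmented Vertex-Weighted Fractional Matching, Tight at Both Ends

Claude

*Autonomous unpublished manuscript*

## Abstract

We study vertex-weighted online bipartite fractional matching in which every arrival comes with a suggested allocation. Choo, Jin, and Shin gave an algorithm that beats the coin-flip strategy at every level of robustness. Lindermayr, Megow, and Paul later raised the consistency at robustness $R$ to $1+R+\ln(1-R)$. We give an algorithm with strictly larger consistency for every $0<R<1-1/e$. It accepts fractional advice and extends to AdWords with small bids. We also determine both ends of the optimal tradeoff. As $R\to0$, the optimal consistency is $1-(1/4+o(1))R^2$, which halves the best previously known loss. At $R=1-1/e$ it is exactly $1-1/e$, where the previous upper bound was $0.731$. Between the two ends we prove a new upper bound, which narrows the gap but does not close it.

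## 1 Introduction

In online bipartite matching, a set of weighted offline vertices is known in advance, and online vertices must be matched irrevocably as they arrive. The problem is a basic model of advertising and resource allocation. Its optimal competitive ratio is $1-1/e$, attained by Ranking for integral matchings [KVV90, AGKM11] and by Balance for fractional ones [KP00, BJN07].

In applications, a forecast often suggests how each arrival should be allocated. A *learning-augmented* algorithm [MNS12, LV21] uses such advice without knowing its quality. It is *$R$-robust* if it always earns an $R$ fraction of the optimum, and *$C$-consistent* if it always earns a $C$ fraction of the value of the advice.

The main theorem of Choo, Jin, and Shin [CJS25] states that, for each $\lambda\in[0,1]$, their algorithm LAB has consistency $1+\lambda-e^{\lambda-1}$ and robustness
$$1-e^{\lambda-1}-(e^{\lambda-1}-\lambda)\ln(1-\lambda e^{1-\lambda})-\lambda(1-\lambda).$$
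Lindermayr, Megow, and Paul [LMP26] improved this tradeoff to $C=1+R+\ln(1-R)$, the best guarantee we know of. It is far from the known upper bounds [JM22, CJS25] (see Table 1). We therefore ask: *Can this tradeoff be improved at every robustness level, and where can the optimal one be determined?*

| $R$ | 0.40 | 0.50 | 0.55 | 0.60 | $1-1/e$ |
|---|---|---|---|---|---|
| LAB [CJS25] | 0.85 | 0.78 | 0.74 | 0.68 | 0.63 |
| [LMP26] | 0.89 | 0.81 | 0.75 | 0.68 | 0.63 |
| **Theorem 1** | **0.91** | **0.85** | **0.81** | **0.75** | 0.63 |
| **Upper bound (Theorems 4, 5)** | **0.94** | **0.89** | **0.85** | **0.79** | **0.63** |
| Upper bound [JM22, CJS25] | 0.95 | 0.91 | 0.89 | 0.86 | 0.73 |

*Table 1: Consistency at robustness $R$. The entries are approximate numerical values, and no proof uses them.*

### 1.1 Our contributions

Write $\rho:=1-1/e$, and for a robustness target $R\in(0,\rho]$ let
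$$H(z):=\min\{z,\ z+1-R-e^{z-1}\},\qquad z\in[0,1].$$
This function is concave and increasing, with $H(0)=0$ and $H(1)=1-R$.

Our tradeoff is defined by a scalar differential equation. Let $R<\rho$ and $C\in(0,1)$. For $\nu>0$, let $\theta(\nu)\in(1-C,1)$ be the unique solution of $\theta=1-C+\nu H(1-\theta)$. Let $\psi$ be the least concave majorant of $\nu/\theta(\nu)$, with $\psi(0)=0$. Define
$$\mathcal E(C):=\max_{n\ge0}\Big(Rn-\int_0^1\nu_n(x)\,dx\Big),\qquad\text{where }\ \nu_n'=-\psi(\nu_n),\quad \nu_n(0)=n. \tag{1}$$

**Theorem 1.** *For every $R\in(0,\rho)$, the equation $\mathcal E(C)=1-C$ has a unique solution $C^*(R)$. The deterministic algorithm PushAndBalance is $R$-robust and $C^*(R)$-consistent for vertex-weighted online bipartite fractional matching with fractional advice. Moreover,*
$$C^*(R)>1+R+\ln(1-R)\qquad\text{and}\qquad C^*(R)\ge\rho+\tfrac19\sqrt{\rho-R}. \tag{2}$$

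By the second bound, giving up $\delta$ in robustness buys $\Omega(\sqrt\delta)$ in consistency. The earlier tradeoffs gain only $O(\delta)$.

The analyses in [CJS25, LMP26] certify both guarantees with one dual solution. We keep a separate account for each guarantee. The algorithm sends to the advised vertex the least amount that protects the consistency account, and we show that this also protects the robustness account.

The same argument applies to AdWords.

**Theorem 2.** *The guarantees of Theorem 1 hold for fractional AdWords. For integral AdWords with sufficiently small bid-to-budget ratio $\eta$, they hold up to a factor $1-3\sqrt{\eta\ln(1/\eta)}$.*

Let $C_{\rm opt}(R)$ be the supremum of the consistencies of $R$-robust algorithms for vertex-weighted fractional matching. Jin and Ma [JM22] showed that $1-C_{\rm opt}(R)\ge(1-\sqrt{1-R})^2\ge R^2/4$, using only two arrivals. The loss in [LMP26] is $R^2/2+O(R^3)$. A second algorithm removes this factor of two.

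**Theorem 3.** *For every $\xi\in(0,1/5)$ there is a $2\xi^2(1-5\xi)$-robust and $(1-\xi^4)$-consistent algorithm for vertex-weighted fractional matching. Consequently, $1-C_{\rm opt}(R)=(1/4+O(\sqrt R))R^2$ as $R\to0$.*

We complement the algorithms with two upper bounds. Both hold for randomized algorithms and integral advice.

**Theorem 4.** *If an algorithm is $R$-robust and $(1-\varepsilon)$-consistent, then for every $\theta\in(\varepsilon,1)$,*
$$R\le\theta\big(1-e^{-1/\theta}\big)+\theta\big(1-e^{-\varepsilon/\theta}\big)\frac{H(1-\theta)}{\theta-\varepsilon}.$$

**Theorem 5.** $C_{\rm opt}(1-1/e)=1-1/e$.

Thus Balance, which ignores the advice, is Pareto-optimal in the vertex-weighted setting.

### 1.2 Related work

**Matching with advice.** Suggested allocations were studied for AdWords in [MNS12] and for Display Ads in [SE23]. Jin and Ma [JM22] found the optimal tradeoff for two stages, and [LMP26] gave guarantees for any number of stages. For unweighted graphs, [CJS25] gave a separate algorithm, PushAndWaterfill. Our upper bounds use weights and do not apply to that setting.

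**Origins of the techniques.** Pushing flow to the advised vertex before waterfilling comes from PushAndWaterfill, which pushes up to a fixed level. We require an advised vertex at level $z$ to hold dual value at least $e^{z-1}-(1-R)$. This is the limiting form of the safety curve of [LMP26], which builds on [FN25]. Our hard instances combine the upper-triangular graph of [KVV90] with advised vertices of a different weight, as in [JM22]. Testing one prefix against two continuations follows [JM22, CJS25].

**Paper outline.** Section 2 fixes notation. Section 3 proves Theorems 1 and 2, Section 4 proves Theorem 3, and Section 5 proves the upper bounds. Section 6 concludes.

## 2 Preliminaries

**Online bipartite matching.** The offline vertices $u\in U$ have known weights $w_u\ge0$. When $v\in V$ arrives, its neighborhood $N(v)$ is revealed and the algorithm chooses $x_{u,v}\ge0$ for $u\in N(v)$. Every vertex has capacity one. The *level* of $u$ is $X_u=\sum_vx_{u,v}$, and $\mathsf{ALG}=\sum_uw_uX_u$. The offline optimum is $\mathsf{OPT}$. Our algorithms ignore vertices of weight zero.

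**Advice.** Each $v$ comes with values $a_{u,v}$, which together form a fractional matching. Let $A_u=\sum_va_{u,v}$ and $\mathsf{ADVICE}=\sum_uw_uA_u$. During an execution, these sums run over the arrivals so far.

**Performance measures.** An algorithm is $R$-robust if $\mathbb E[\mathsf{ALG}]\ge R\cdot\mathsf{OPT}$ on every instance. It is $C$-consistent if $\mathbb E[\mathsf{ALG}]\ge C\cdot\mathsf{ADVICE}$ on every instance.

**AdWords.** Advertiser $u$ has budget $B_u$ and pays $b_{u,v}$ per unit of impression $v$. The objective is the total payment.

**Primal-dual analysis.** We use weak duality in its standard form [BJN07, DJK13].

**Lemma 6.** *Suppose $\alpha,\beta\ge0$ satisfy $\mathsf{ALG}\ge\sum_u\alpha_u+\sum_v\beta_v$, and $\alpha_u+\beta_v\ge Rw_u$ on every edge. Then $\mathsf{ALG}\ge R\cdot\mathsf{OPT}$. The same holds for AdWords with the edge condition $\frac{b_{u,v}}{B_u}\alpha_u+\beta_v\ge Rb_{u,v}$.*

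## 3 Vertex-weighted matching with advice

Fix $R\in(0,\rho)$. Let $\mathcal K$ be the set of pairs $(P,Q)$ such that $P\nu+Q\ge\nu/\theta(\nu)$ for all $\nu>0$. These are exactly the lines lying above $\psi$. Substituting $y=1-\theta(\nu)$ shows that $(P,Q)\in\mathcal K$ if and only if
$$\Big(\frac1{1-y}-P\Big)(C-y)\le QH(y)\qquad\text{for all }y\in[0,C]. \tag{3}$$
In particular, $P\ge1$ and $Q\ge0$. Also $\nu\le\psi(\nu)\le\nu/(1-C)$, so the concave function $\psi$ is Lipschitz. For $n>0$, the solution $\nu_n$ is therefore positive and strictly decreasing.

The next lemma is proved in Section 3.3.

**Lemma 7.** *The maximum in (1) is attained, and $\mathcal E(C)=1-C$ has a unique solution $C^*(R)$. This solution satisfies (2), and $(1,1)\in\mathcal K$ when $C=C^*(R)$.*

Until Section 3.3, let $C=C^*(R)$, let $n$ attain the maximum in (1), and write $\nu=\nu_n$. We have $n>0$ because $\mathcal E(C)>0$. Let $P(x)$ be the right derivative of $\psi$ at $\nu(x)$, and let $Q(x):=\psi(\nu(x))-P(x)\nu(x)$. The algorithm uses the functions
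$$\varphi(x):=\frac{\nu(x)-\nu(1)}{\psi(\nu(x))},\qquad d(x):=\int_x^1\big(1-Q(z)\varphi(z)\big)\,dz .$$
Both are Lipschitz. Their derivatives in $x$ are understood as left derivatives.

**Lemma 8.** *The following hold.*

1. *$(P(x),Q(x))\in\mathcal K$ and $0\le(P-1)\nu\le1-Q$.*
2. *$\varphi'=P\varphi-1<0$ and $d'=Q\varphi-1<0$.*
3. *$\varphi(0)=R$, $d(0)=C$, and $\varphi(1)=d(1)=0$.*
4. *$\varphi(x)\le d(x)\le1-x$. Also, $e^{-x}(1-e^{x-1}-\varphi(x))$ is nonincreasing and nonnegative.*

*Proof.* The pair $(P(x),Q(x))$ is a supporting line of $\psi$, and $\psi(\nu)\le\nu+1$ by Lemma 7. This gives Property 1.

Differentiation gives the formulas in Property 2. The signs follow from $P\nu\le\psi(\nu)$, $\nu(1)>0$ and $Q\le1\le P$.

For Property 3, the identity $\int_{\nu_n(x)}^n dz/\psi(z)=x$ gives $\partial\nu_n(x)/\partial n=\psi(\nu_n(x))/\psi(n)$. The first-order condition in (1) is thus $R=(n-\nu(1))/\psi(n)=\varphi(0)$. Next, $(\nu\varphi)'=-Q\varphi-\nu$. Hence $\int_0^1Q\varphi=Rn-\int_0^1\nu=1-C$, and $d(0)=C$.

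The first part of Property 4 follows from $0\le Q\le P$. The function in the second part vanishes at $x=1$ and has derivative $-e^{-x}(P-1)\varphi\le0$. ∎

**Algorithm description.** PushAndBalance divides every offline vertex into *pieces*. A piece has a size $\sigma$ and a level $z\in[0,1]$, and holds $\sigma z$ units of flow. Each vertex starts as a single *free* piece of size one and level zero. The advice cuts *marked* pieces from it, so the free piece of $u$ has size $1-A_u$. Pieces of size zero are discarded. The *priority* of a piece of $u$ at level $z$ is
$$w_u\varphi(z)\ \text{ if it is free},\qquad w_u(1-e^{z-1})\ \text{ if it is marked}.$$

An arriving vertex $v$ is split into one *part* of size $a=a_{u,v}$ for each $u$ with $a_{u,v}>0$, and an unadvised remainder. The parts are processed one at a time. A part advised to $u$, whose free piece has level $x$, is processed in two steps with a parameter $y\in[0,d(x)]$.

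1. **Push.** Cut a piece of size $a$ from the free piece of $u$, and mark it. Raise its level from $x$ to $x+y$, using $ay$ units of flow.
2. **Balance.** Pour the other $a(1-y)$ units continuously into the pieces of $N(v)$ of highest priority. Stop early if all of these pieces are full.

The algorithm chooses the smallest $y\in[0,d(x)]$ for which the two steps together do not decrease
$$S_C:=\mathsf{ALG}-C\cdot\mathsf{ADVICE}-\sum_{\text{free pieces}}w_u\sigma\,\big(C-d(z)\big).$$
Here $\mathsf{ADVICE}$ counts the parts processed so far. The unadvised remainder goes through the Balance step only. The output is feasible because $x+d(x)\le1$.

**Intuition behind the algorithm.** Flow placed on a free piece may later block the advice, so $S_C$ holds some of its value in reserve. When the advice selects the piece, $d(x)$ is the amount still owed per unit of size. This debt can be paid by the push, or by the value that the Balance step earns elsewhere. When the other neighbors are valuable, the algorithm therefore pushes less. The two guarantees compete, and the heart of the proof is an exchange rate at which their combined change is nonnegative.

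### 3.1 Primal-dual analysis

**Construction of dual variables.** A free piece at level $z$ has *dual density* $\gamma=R-\varphi(z)$. A marked piece that was cut at level $x$ and is now at level $z$ has density
$$\gamma=\max\{R-\varphi(x),\ R-1+e^{z-1}\}.$$
Densities start at zero and never decrease. Let $\alpha_u:=w_u\sum\sigma\gamma$, summed over the pieces of $u$.

The variable $\beta_v$ starts at zero. After a part of $v$ of size $a$ is processed, let $\ell$ be the highest priority left in $N(v)$, and add $a\ell$ to $\beta_v$. Define
$$S_R:=\mathsf{ALG}-\sum_u\alpha_u-\sum_v\beta_v.$$

The following lemma supplies the exchange rate. It is proved in Section 3.2.

**Lemma 9.** *For every $y\in[0,C)$ there is $m\ge0$, with $m=0$ when $y=0$, such that*

1. *$(1-y)(P+mQ)\ge1$ for all $(P,Q)\in\mathcal K$;*
2. *$\min\{y,\ y+1-e^{x+y-1}-\varphi(x)\}\ge m\,(d(x)-y)$ whenever $y\le d(x)$.*

**Lemma 10.** *The algorithm is well defined, and processing a part decreases neither $S_R$ nor $S_C$.*

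*Proof.* Consider an advised part, and let $\Delta_R(y)$ and $\Delta_C(y)$ be the changes in $S_R$ and $S_C$ under parameter $y$. Both are continuous in $y$, since priorities are continuous and strictly decreasing in the level.

The Push step changes $(S_R,S_C)$ by
$$w_ua\,\Big(\min\{y,\ y+1-e^{x+y-1}-\varphi(x)\},\ \ y-d(x)\Big). \tag{4}$$

In the Balance step, flow into a free piece increases $(S_R,S_C)$ at a rate equal to its priority times $(P(z),Q(z))$, by Lemma 8. Flow into a marked piece increases both at a rate of at least its priority. In either case, the rate is at least $\ell$ times a member of $\mathcal K$, because $(1,1)\in\mathcal K$. If $\ell>0$, all $a(1-y)$ units are poured. Finally, the update of $\beta_v$ lowers $S_R$ by $a\ell$.

It follows that $\Delta_C(d(x))\ge0$, so the algorithm's choice $y^*$ exists. For $y\le d(x)$ with $y<C$, take $m$ from Lemma 9. The Push step contributes a nonnegative amount to $\Delta_R+m\Delta_C$, and the poured flow contributes at least $a\ell$. Hence
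$$\Delta_R(y)+m\Delta_C(y)\ge0.$$
If $y^*=0$, then $m=0$ gives $\Delta_R(y^*)\ge0$. Otherwise every $y<y^*$ has $\Delta_C(y)<0$, and so $\Delta_R(y)\ge0$. By continuity, $\Delta_R(y^*)\ge0$.

For the unadvised remainder, the same rates prove the claim, since $P\ge1$ and $Q\ge0$. ∎

*Proof of Theorem 1.* Both accounts start at zero, so both end nonnegative. Since $d\le C$, the inequality $S_C\ge0$ gives consistency.

Fix an edge $(u,v)$. After any part of $v$, every piece of $u$ satisfies $w_u\gamma\ge Rw_u-\ell$. Thus $\alpha_u+\ell\ge Rw_u$ from then on. Averaging over the parts of $v$, weighted by their sizes, gives $\alpha_u+\beta_v\ge Rw_u$. Robustness follows from $S_R\ge0$ and Lemma 6. Lemma 7 gives the remaining statements. ∎

### 3.2 Proof of Lemma 9

For $y=0$, the lemma follows from $P\ge1$ and Lemma 8(4). Fix $y_0\in(0,C)$, and set
$$k:=\min_{y\in[y_0,C)}\frac{(1-y)H(y)}{y(C-y)},\qquad m(y):=\frac{ky}{1-y}.$$
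Since $(1,1)\in\mathcal K$, (3) gives $k\ge1$. We show that $m(y_0)$ has both properties at $y_0$.

Let $(P,Q)\in\mathcal K$. The inequality $(1-y)P+kyQ\ge1$ holds at $y=0$. By (3), it also holds at the point where $k$ is attained. It is affine in $y$, so it holds at $y_0$. This is Property 1.

For Property 2, the first term of the minimum is large enough because $m(y_0)(C-y_0)\le H(y_0)\le y_0$.

For the second term, regard $\varphi,d,P,Q,\nu$ as functions of the remaining capacity $t=1-x$. Subscripts denote right derivatives. Then $\varphi_t=1-P\varphi$ and $d_t=1-Q\varphi$, and $\varphi,d,\nu$ are increasing. It suffices to show that
$$\Lambda(t,y):=y+1-e^{y-t}-\varphi(t)-m(y)\,(d(t)-y)$$
is nonnegative on the compact set $\{0\le t\le1,\ y_0\le y\le d(t)\}$.

When $t=1$, we have $\Lambda\ge H(y)-m(y)(C-y)\ge0$. When $y=d(t)$, we have $\Lambda\ge0$ because $\varphi\le d\le t$. Suppose that $\Lambda$ has a negative minimum at $(t,y)$. Then $0<t<1$ and $y<d(t)$, so
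$$\Lambda<0,\qquad\Lambda_t\ge0,\qquad\Lambda_y\ge0 \tag{5}$$
at this point. Write $m=m(y)$.

**Case 1: $m\nu(t)\ge1$.** Throughout $[t,1]$, Lemma 8(1) gives $P-1\le m(1-Q)$. Hence, on this interval and with $y$ fixed,
$$\Lambda+\Lambda_t=(P+mQ-1)\varphi-md+(1-k)y\le m(\varphi-d)\le0 .$$
So $e^t\Lambda(t,y)\ge e\Lambda(1,y)\ge0$, a contradiction.

**Case 2: $m\nu(t)<1$.** From here on, $P$ and $Q$ without an argument denote the values at $t$. For $t'\le t$, concavity of $\psi$ gives $P(t')\ge P$ and $Q-Q(t')\le\nu(t)(P(t')-P)$. Therefore
$$P(t')\ge P\quad\text{and}\quad P(t')+mQ(t')\ge P+mQ\qquad\text{for all }t'\le t. \tag{6}$$

Put
$$g=e^{-t},\qquad q=1-g,\qquad\kappa=2(1-\sqrt g),\qquad\lambda=1-\kappa .$$
Since $0<t<1$, these satisfy
$$0<\lambda=g-\kappa^2/4,\qquad q\le\kappa,\qquad\lambda t\le gt\le\kappa\sqrt g. \tag{7}$$
For a function $F(t,y)$, let
$$\Xi[F]:=(1+\lambda)F-\kappa F_t-y(1-y)F_y,$$
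evaluated at the minimizer. By (5), $\Xi[\Lambda]<0$. Write $\Lambda=\Lambda^\circ+\Omega$, where
$$\Lambda^\circ=y+g-ge^y-m(q-y),\qquad\Omega=(1+m)q-\varphi-md .$$
We obtain a contradiction by showing that $\Xi$ is nonnegative on both summands.

*The first summand.* Using $y(1-y)m'(y)=m$ and $g-\lambda=\kappa^2/4$, direct expansion gives
$$\Xi[\Lambda^\circ]=g\Big(\frac{2-y}{1-y}-(2-y+y^2)e^y\Big)+\Big(m-\frac y{1-y}\Big)\Big(y-\frac\kappa2\Big)^2 .$$
The second term is nonnegative since $k\ge1$. The first is nonnegative because
$$(2-y)e^{-y}\ge(2-y)\Big(1-y+\frac{y^2}2-\frac{y^3}6\Big)\ge2-3y+2y^2-y^3=(1-y)(2-y+y^2).$$

*The second summand.* Let $D=q-\varphi$ and $I=\int_0^t\varphi$. Since $y(1-y)\Omega_y=\Omega-D$, we have $\Xi[\Omega]=D+\lambda\Omega-\kappa\Omega_t$. Also $\Omega_t=(P+mQ)\varphi-(1+m)q$. Integrating from $0$ and using (6) gives $\Omega\ge(P+mQ)I-(1+m)(t-q)$. Thus
$$\Xi[\Omega]\ge D+(1+m)(q-\lambda t)-(P+mQ)(\kappa\varphi-\lambda I).$$
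By (7) and $I\le t\varphi$, the last factor is nonnegative. We may therefore replace $Q$ by its upper bound $1$, which yields
$$\Xi[\Omega]\ge\Big[2q-\lambda t-\varphi-\kappa P\varphi+\lambda PI\Big]+m\Big[\kappa D-\lambda\int_0^tD\Big]. \tag{8}$$

By Lemma 8(4), $e^tD$ is nonnegative and nondecreasing in $t$. Hence $\lambda\int_0^tD\le g(e^t-1)D=qD\le\kappa D$, and the second bracket is nonnegative.

For the first bracket, put $p=P\varphi\in(0,1)$ and $s=-\ln(1-p)$. By (6), $\varphi_t(t')\le1-P\varphi(t')$ on $[0,t]$. Therefore
$$t\ge\int_0^{\varphi}\frac{dz}{1-Pz}=\frac sP,\qquad I\ge\int_0^\varphi\frac{z\,dz}{1-Pz}=\frac{s-p}{P^2}.$$
So the first bracket is at least
$$2q-\lambda t-\kappa p+\omega\,\big(\lambda s-(1+\lambda)p\big),\qquad\text{where }\ \omega=1/P\in[0,\min\{1,t/s\}].$$
For fixed $s$ and $t$ this expression is affine in $\omega$, so it suffices to check the endpoints.

- At $\omega=0$, it is at least $2q-\kappa-\lambda t=\kappa\sqrt g-\lambda t\ge0$.
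- If $s\le t$ and $\omega=1$, it equals $2(q-p)-\lambda(t-s)$. This is nonnegative because $q-p=e^{-s}-e^{-t}\ge g(t-s)$.
- If $s\ge t$ and $\omega=t/s$, it equals $2q-(1-e^{-s})\big(\kappa+(1+\lambda)t/s\big)$, which vanishes at $s=t$. Its derivative in $s$ is $e^{-s}\big((1+\lambda)t(e^s-1-s)/s^2-\kappa\big)$. This is nonnegative, since comparing power series gives
$$t\,\frac{e^s-1-s}{s^2}\ge\frac{e^t-1-t}t\ge e^{t/2}-1=\frac\kappa{1+\lambda}.$$

Both brackets in (8) are nonnegative, which contradicts $\Xi[\Lambda]<0$. ∎

### 3.3 Proof of Lemma 7

In this subsection $C$ varies. Let $L:=-\ln(1-R)<1$.

**Attainment and continuity.** Since $H(y)\ge(1-R)y\ge y/e$, (3) gives $(1,e)\in\mathcal K$. Hence $\nu_n(x)\ge ne^{-x}-e$, and the objective in (1) is at most $e-(\rho-R)n$. The maximum is therefore attained in a bounded interval that does not depend on $C$.

Increasing $C$ by $h$ lowers $\theta(\nu)$ by an amount in $[0,h]$. It thus raises $\psi(\nu)$ by an amount in $[0,\nu h/(1-C-h)^2]$. By comparison and continuous dependence for differential equations, $\mathcal E(C)+C-1$ is continuous and strictly increasing.

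**An upper bound on $\mathcal E$.** We claim that
$$(1,Q)\in\mathcal K\quad\Longrightarrow\quad\mathcal E(C)\le Q\,(L-R). \tag{9}$$
Let $b(x)=1-(1-R)e^x$ on $[0,L]$. Then $b\ge0$ and $b'=b-1$, so $(\nu_nb)'\ge-Qb-\nu_n$. Integrating gives $Rn-\int_0^L\nu_n\le Q\int_0^Lb=Q(L-R)$, which proves (9).

**The threshold for $(1,1)\in\mathcal K$.** Let
$$\varepsilon_1:=\max_{0<\tau<1}\frac{\tau(e^{-\tau}-1+R)}{1-\tau}.$$
The function vanishes at $0$, is positive for small $\tau$, and is negative near $1$. So it has an interior maximizer $\tau$. Put $\eta=1-\tau$ and $g=e^{-\tau}>\eta$. The first-order condition gives
$$\varepsilon_1=\tau^2g,\qquad1-R=g(1-\tau\eta).$$

For $P=1$, the left side of (3) is $y-(1-C)y/(1-y)$. Hence $(1,1)\in\mathcal K$ whenever $1-C\ge\varepsilon_1$. If $1-C>\varepsilon_1$, the ratio of this left side to $H(y)$ is below $1$ on $(0,C]$ and tends to $C$ as $y\to0$. In that case $(1,Q)\in\mathcal K$ for some $Q<1$.

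From $L=\tau-\ln(1-\tau\eta)>\tau+\tau\eta$ we get $L-R-\varepsilon_1>\eta(g-\eta)>0$. Thus $C_0:=1+R+\ln(1-R)$ satisfies $1-C_0=L-R>\varepsilon_1$. Now (9) gives $\mathcal E(C_0)<1-C_0$.

**A lower bound on $\mathcal E$ at the threshold.** Let $C=1-\varepsilon_1$. We show that $\mathcal E(C)>\varepsilon_1$. The tangent to $H$ at $\eta$ has value $\eta(1-\tau g)$ and slope $1-g$. Bounding $H$ by this tangent in the equation for $\theta(\nu)$ gives
$$\theta(\nu)\le\frac\nu{1+\nu}+\frac{g(\tau-\eta\nu)^2}{(1+\nu)(1+(1-g)\nu)}.$$
For $0\le n_1\le n$, the inequalities $\nu_n\le n_1+(\nu_n-n_1)^+$ and $\psi(\nu)\ge\nu/\theta(\nu)$ give
$$\mathcal E(C)\ge Rn-n_1-\int_{n_1}^n\Big(1-\frac{n_1}\nu\Big)\theta(\nu)\,d\nu. \tag{10}$$
Substitute $z=\eta(1+\nu)$, and choose $n_1$ and $n$ so that $z$ ranges over $[g,1+\tau\eta]$. The result is
$$\frac\eta g\big(\mathcal E(C)-\varepsilon_1\big)\ge\ln(1+\tau\eta)-\tau\eta(1-\tau\eta)-\eta^2\int_g^{1+\tau\eta}\frac{z-g}{z-\eta}\cdot\frac{(1-z)^2}{z(\eta g+(1-g)z)}\,dz .$$
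The first two terms together are at least $\tau^2\eta^2/2$. We bound the integral on two ranges.

- On $[g,1]$, the first fraction is at most $(1-g)/\tau$, so the integrand is at most $(1-z)^2/(\tau z^2)$. This range contributes at most $2(\sinh\tau-\tau)/\tau\le2(\sinh1-1)\tau^2<0.351\tau^2$.
- On $[1,1+\tau\eta]$, we have $\eta g+(1-g)z\ge1-\tau g\ge1/2$, so the integrand is at most $2(z-1)^2$. This range contributes at most $\frac23\tau^3\eta^3<0.071\tau^2$, because $\tau\eta^3\le27/256$.

Since $0.351+0.071<1/2$, we have $\mathcal E(C)>\varepsilon_1$. Hence $C^*(R)$ exists, is unique, and lies strictly between $C_0$ and $1-\varepsilon_1$. This proves the first bound in (2), and that $(1,1)\in\mathcal K$ at $C^*(R)$.

**The square-root bound.** Let $\delta=\rho-R$, $h=\sqrt\delta/9$, $C=\rho+h$ and $Q=1-eh$. Then $C\le Q$ and $1-C>1/4$. We verify (3) for $(1,Q)$. Where $H(y)=y$, it follows from $C\le Q$. Elsewhere,
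$$H(y)-\frac{y(C-y)}{1-y}=\delta+\frac1e\Big(\frac1{1-y}-e^y\Big)-\frac{hy}{1-y}\ge\delta+\frac{y^2}{2e}-4hy .$$
The right side is at least $(\sqrt{2\delta/e}-4h)y\ge ehy\ge ehH(y)$, as required. Since $L-R\le1/e$, (9) gives $\mathcal E(C)\le Q/e=1-C$. Therefore $C^*(R)\ge C$. ∎

### 3.4 Extension to AdWords

*Proof of Theorem 2.* Divide budgets into pieces, so that a piece of size $\sigma$ and level $z$ has spent $B_u\sigma z$. In $\alpha_u$ and $S_C$, replace $w_u$ by $B_u$. While processing $v$, replace $w_u$ by $b_{u,v}$ in the priorities, and ignore zero bids. A part of size $a$ advised to $u$ now cuts a piece of size $ab_{u,v}/B_u$. This is possible because the advice respects the budgets.

Raising this piece by $y$ uses $ay$ units of the impression. Equation (4) and the rates in Lemma 10 hold with $b_{u,v}$ in place of $w_u$, so that lemma is unchanged. After each part, every piece of $u$ satisfies $b_{u,v}\gamma\ge Rb_{u,v}-\ell$. Averaging gives the AdWords condition of Lemma 6, which proves the fractional statement.

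For the integral statement, we use the reduction in [CJS25, Section 3.4], which follows [FN25]. For sufficiently small bid-to-budget ratio $\eta$, it turns any fractional AdWords algorithm into a randomized integral one that keeps a $1-3\sqrt{\eta\ln(1/\eta)}$ fraction of the revenue in expectation. ∎

## 4 An asymptotically optimal algorithm for high consistency

PushAndBalance protects against every arrival as if it could increase the optimum. Our second algorithm hedges according to the increase that actually occurs.

**Algorithm description.** Let $\tau=2\xi^2(1-\xi)$, and let $\pi_v=\sum_uw_ua_{u,v}$ be the value of the advice at $v$. Let $G'$ consist of the edges $(u,v)$ with $\xi w_u\ge\pi_v$, and let $\mathsf{OPT}'$ be its optimum. Every deleted edge at $v$ has weight below $\pi_v/\xi$, so
$$\mathsf{OPT}\le\mathsf{OPT}'+\mathsf{ADVICE}/\xi. \tag{11}$$

Let $\Delta_v$ be the increase in $\mathsf{OPT}'$ caused by the arrival of $v$. Set $s_v=(\tau-\pi_v/\Delta_v)^+$, with $s_v=0$ if $\Delta_v=0$. The algorithm maintains three separate allocations. Here *greedily* means that heavier neighbors are filled first.

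1. Allocate up to $\xi^3$ units of $v$ greedily in $G'$, with offline capacities $\xi^4$. Let $e_v$ be the amount allocated.
2. Allocate up to $s_v$ units of $v$ greedily in $G'$, with offline capacities $\xi$.
3. Allocate $(1-e_v-s_v)a_{u,v}$ to each $u$.

The algorithm outputs their sum, discarding any flow that would raise a level above one.

The analysis uses two standard facts.

**Lemma 11.** *Consider a greedy allocation with given online supplies and offline capacities $c$. If some allocation of the same supplies has value $W$ and offline loads at most $c'$, then the greedy value $Z$ is at least $W/(1+c'/c)$.*

*Proof.* On the vertices that greedy fills, the other allocation earns at most $(c'/c)Z$. If $v$ has a neighbor $u$ that greedy never fills, then greedy places all of the supply of $v$ at weight at least $w_u$. So the other allocation earns at most $Z$ on the remaining vertices. ∎

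**Lemma 12.** *For every $S\subseteq V$, there is a matching in $G'$ that uses only online vertices of $S$ and has weight at least $\sum_{v\in S}\Delta_v$.*

*Proof.* Let $r_\omega(S)$ be the size of a maximum matching in $G'$ between $S$ and the offline vertices of weight at least $\omega$. By the matroid greedy algorithm on the offline side, the maximum weight is $\int_0^\infty r_\omega(S)\,d\omega$. Each $r_\omega$ is the rank function of a transversal matroid, so this weight is submodular in $S$. Adding the vertices of $S$ in arrival order therefore gains at least $\Delta_v$ at each $v$. ∎

*Proof of Theorem 3.* Let $Z_1,Z_2,Z_3$ be the values of the three allocations. Comparing the first with $\xi^3$ times an optimal matching of $G'$, Lemma 11 gives
$$Z_1\ge\frac{\xi^4}{1+\xi}\mathsf{OPT}'.$$
For the second, integrate over $z\in(0,\tau]$ the matchings that Lemma 12 provides for the sets $\{v:s_v\ge z\}$. The result uses at most $s_v$ units of each $v$, has offline loads at most $\tau$, and has value at least $\sum_vs_v\Delta_v$. By Lemma 11,
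$$Z_2\ge(1-2\xi)\sum_vs_v\Delta_v.$$
For $z\in[0,1]$ and $0\le z'\le c\le1$, we have $\min\{1,z+z'\}\ge(1-c)z+z'$. Applying this at each offline vertex gives
$$\mathsf{ALG}\ge(1-\xi^4)Z_3+Z_1\qquad\text{and}\qquad\mathsf{ALG}\ge(1-\xi)Z_3+Z_2 .$$

*Consistency.* The definition of $G'$ gives $\sum_ve_v\pi_v\le\xi Z_1$. The definition of $s_v$ gives $s_v\pi_v\le\tau^2\Delta_v/4$. Therefore
$$\mathsf{ALG}-(1-\xi^4)\mathsf{ADVICE}\ge(1-\xi)Z_1-\frac{\tau^2}4\mathsf{OPT}'\ge\xi^4\Big(\frac{1-\xi}{1+\xi}-(1-\xi)^2\Big)\mathsf{OPT}'\ge0.$$

*Robustness.* Since $e_v+s_v\le2\xi^2\le\xi$, we have $Z_3\ge(1-\xi)\mathsf{ADVICE}$. Hence
$$\mathsf{ALG}\ge(1-2\xi)\sum_v(\pi_v+s_v\Delta_v)\ge(1-2\xi)\max\{\tau\,\mathsf{OPT}',\ \mathsf{ADVICE}\}.$$
By (11), the robustness is at least $\tau(1-2\xi)/(1+2\xi)\ge2\xi^2(1-5\xi)$.

The asymptotic formula follows by combining this with the bound of [JM22] stated in Section 1.1. ∎

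## 5 Upper bounds on the robustness-consistency tradeoff

We first derive two conditions that every algorithm must maintain. We then apply them to two instances.

### 5.1 Description of adversaries

The *random upper-triangular instance* on $N$ offline vertices starts with all of them active, and presents $v_N,\dots,v_1$ in this order. Vertex $v_k$ is adjacent to the $k$ active vertices. After it is allocated, a uniformly random active vertex is deactivated. This instance has a perfect matching.

Suppose the offline vertices start at average level $X$, and $v_k$ sends them $p_k$ units in expectation. A random deactivation preserves the expected average level of the active vertices. So the vertex deactivated after $v_i$ has expected final level
$$X+\sum_{k\ge i}p_k/k. \tag{12}$$

**Lemma 13.** *Suppose an $R$-robust and $C$-consistent algorithm exists, and fix the offline vertices and their weights. Then there is a deterministic algorithm that satisfies the following after every arrival sequence with integral advice.*

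*(a) $\sum_uw_u\min\{X_u-CA_u,\ 1-C\}\ge0$.*

*(b) If $M$ is the set of offline vertices of a matching in the revealed graph, then*
$$\sum_{u\in M}w_u(X_u-R)+\sum_{u\notin M}w_uH(X_u)\ge-1 .$$

*Proof.* Replacing each allocation by its expectation makes the given algorithm deterministic. Run it on the instance in which every vertex has $J\ge\sum_uw_u$ copies, every edge becomes a complete bipartite graph, and the advice is repeated copy by copy. Our algorithm outputs the total flow between the copies, divided by $J$.

For (a), consider each $u$ with $X_u-CA_u>1-C$. Such a vertex has $A_u=0$. For each copy of $u$, append an online vertex adjacent only to that copy and advised to it. The copies of $u$ now contribute at most $Jw_u(1-C)$ to $\mathsf{ALG}-C\cdot\mathsf{ADVICE}$. Consistency gives (a).

For (b), consider each $u\notin M$ with $H(X_u)<X_u$. Append a random upper-triangular instance on its copies, with empty advice. By (12), $\sum_kp_k/k\le1-X_u$. With $K=Je^{X_u-1}$, it follows that
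$$\sum_kp_k\le K(1-X_u)+\sum_{k\le J}(1-K/k)^+\le J-K+1 .$$
The optimum can match all of these copies, as well as the copies of $M$. So the copies of $u$ contribute at most $w_u(JH(X_u)+1)$ to the expectation of $\mathsf{ALG}-R\cdot\mathsf{OPT}$. Robustness gives (b) after division by $J$. ∎

### 5.2 Proof of Theorem 4

Let $C=1-\varepsilon$ and $\mu=H(1-\theta)/(\theta-\varepsilon)$. The concave increasing function $H(y)+\mu(y-C)$ vanishes at $y=1-\theta$. Let $s>0$ be a supergradient there. For $c\in\{1,\varepsilon\}$ put $K_c=\lfloor Ne^{-c/\theta}\rfloor$, and let
$$q_k=(1-K_1/k)^++\mu(1-K_\varepsilon/k)^+ .$$

Take the random upper-triangular instance on a *pool* of $N$ unit-weight vertices. Give each $v_k$ an additional private neighbor of weight $q_k/s$, and advise $v_k$ to it. Let $y_k$ be the flow on that edge.

Add $\mu$ times Lemma 13(a) to Lemma 13(b), with $M$ equal to the pool:
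$$RN-1\le\sum_{u\in\text{pool}}\big(X_u+\mu\min\{X_u,\varepsilon\}\big)+\sum_k\frac{q_k}s\big(H(y_k)+\mu(y_k-C)\big).$$
Since $\mathbb E[y_k]\le1-p_k$, the last sum has expectation at most $\sum_kq_k(\theta-p_k)$.

For the pool, bound the contribution of each of the last $K_c$ deactivated vertices by $c$, and use (12) for the others. This gives
$$\mathbb E\sum_{u\in\text{pool}}\min\{X_u,c\}\le cK_c+\sum_kp_k(1-K_c/k)^+\qquad\text{for }c\in\{1,\varepsilon\}.$$
The terms involving $p_k$ cancel, leaving $RN-1\le K_1+\mu\varepsilon K_\varepsilon+\theta\sum_kq_k$. Finally, as $N\to\infty$,
$$\frac1N\Big(cK_c+\theta\sum_k(1-K_c/k)^+\Big)\longrightarrow\theta\big(1-e^{-c/\theta}\big).$$
This proves the theorem. ∎

### 5.3 Proof of Theorem 5

Balance is $\rho$-robust and hence $\rho$-consistent. For the converse, we run the upper-triangular adversary repeatedly on one pool. In each round, robustness forces the algorithm to disregard almost all of the advice.

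Let $R=\rho$ and $f(z)=1-e^{z-1}$. Then $H(z)=\int_0^zf$ and $z-\rho=H(z)-f(z)$. Lemma 13(b) becomes
$$\Phi:=\sum_uw_uH(X_u)\ge\sum_{u\in M}w_uf(X_u)-1. \tag{13}$$

**The instance.** Fix $T\ge3$. Set $\zeta_T=1/T$ and $\zeta_{i-1}=\zeta_i^2/8$, and take a pool of $N\ge6/\zeta_1^2$ unit-weight vertices. Round $i=1,\dots,T$ activates the whole pool and then repeats the following $N$ times.

1. Let $\ell$ be the largest value of $f(X_u)$ over active vertices, rounded up to a multiple of $1/N$.
2. Present an online vertex adjacent to all active vertices and to an unused private vertex of weight $(1-\zeta_i)\ell/\rho$. Advise it to the private vertex, and let $y$ be the flow the algorithm sends there.
3. Deactivate an active vertex of lowest level.

Only finitely many weights can occur, so enough private vertices can be announced in advance. Let $L_i\le N$ and $Y_i$ be the sums of $\ell$ and of $\ell y$ over round $i$.

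**Little flow follows the advice.** By concavity of $H$, an arrival increases $\Phi$ by at most $(1-y)\ell+y(1-\zeta_i)\ell$. So round $i$ increases $\Phi$ by at most $L_i-\zeta_iY_i$.

At the end of round $i$, apply (13) to the following matching.

- Match each arrival of round $i$ to the vertex deactivated after it. That vertex has $f(X_u)\ge\ell'-1/N$, where $\ell'$ is the next value of $\ell$ in the round. These edges contribute at least $L_i-2$.
- Match each arrival of a round $j<i$ to its private vertex. Since $f(y)\ge\rho(1-y)$, round $j$ contributes at least $L_j-\zeta_jN-Y_j$.

We obtain
$$\zeta_iY_i\le3+\sum_{j<i}(\zeta_jN+Y_j).$$
If $Y_j\le\zeta_jN$ for all $j<i$, the right side is at most $3+\zeta_i^2N/2\le\zeta_i^2N$. By induction, $Y_i\le\zeta_iN$ for every $i$. Hence $\sum_iY_i\le2N/T$.

**The advice is valuable.** We claim that $\sum_iL_i\ge N(1/e-1/T)$. This is clear if every $L_i$ is at least $N/T$. Otherwise, consider the end of a round with $L_i<N/T$. At that time $\sum_{u\in\text{pool}}f(X_u)\le L_i$. Since $H(z)\ge1/e-f(z)$, we get $\sum_jL_j\ge\Phi\ge N(1/e-1/T)$.

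**Conclusion.** After round $T$, Lemma 13(a) gives
$$0\le(1-C)N+\frac{2N}{\rho T}-\frac C\rho\Big(1-\frac1T\Big)\Big(\frac1e-\frac1T\Big)N .$$
Dividing by $N$ and letting $T\to\infty$ yields $C/e\le\rho(1-C)$. This is $C\le\rho$. ∎

## 6 Conclusion and open problems

We improved the robustness-consistency tradeoff for vertex-weighted fractional matching and small-bid AdWords at every $R\in(0,1-1/e)$. For vertex-weighted matching, we determined the optimal tradeoff exactly at $R=1-1/e$ and to leading order as $R\to0$.

The optimal tradeoff between these ends remains open. The curve $C^*$ is not optimal for small $R$. Indeed, (10) and $\theta(\nu)\le1-C+\nu$ give $1-C^*(R)\ge(1/2-o(1))R^2$, so Theorem 3 is stronger there. It would be interesting to combine the two accounts of Section 3 with the increments $\Delta_v$ of Section 4 in a single algorithm. Another question is whether $C_{\rm opt}(\rho-\delta)-\rho$ is of larger order than $\sqrt\delta$.
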